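\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{Better Rates for Adaptive Group Testing \\ from Chains of Overlapping Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $\lceil n/3\rceil+2k$ adaptive group tests always suffice to find $k$ defective items among $n$. This is the first of a family of bounds that improve Aldridge's zero-error rate in the linear regime for every proportion $p<1/3$ of defectives. The rate exceeds $0.96$ bits per test for all $p\le 0.27$, and at $p=0.2$ it rises from $0.902$ to $0.984$. The bounds also improve on Allemann's for $1/38<p<1/3$, and disprove his conjecture that $0.255$ tests per defective above the counting bound are unavoidable.
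\end{abstract}

\section{Introduction}

In group testing we must identify the defective members of a set of $n$ items. We may test any pool of items, and the outcome is positive exactly when the pool contains a defective. The problem goes back to Dorfman's work on blood screening \cite{dorfman}; see \cite{survey} for a survey. Our tests are \emph{adaptive}, so each pool is chosen after seeing the earlier outcomes.

We work in the \emph{linear regime}, in which a fixed proportion $p$ of the items are defective. Following Aldridge \cite{aldridge}, we look at two models.
\begin{itemize}
\item \emph{Combinatorial zero-error testing:} The number $k$ of defectives is known, and $k/n\to p$. The algorithm must always be correct, and we count its tests in the worst case.
\item \emph{Probabilistic small-error testing:} Items are defective independently with probability $p$, and the error probability must tend to $0$.
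\end{itemize}
In both models the counting bound says that $H(p)n-o(n)$ tests are needed, with $H$ the binary entropy.

Our main concern is the zero-error model. Write $q=1-p$. Using a form of Hwang's generalized binary splitting \cite{hwang}, Aldridge \cite[Theorem 2]{aldridge} showed that
\begin{equation}\label{old}
 \Big(\frac qm+(1+\log_2 m)\,p\Big)n+o(n)
\end{equation}
tests suffice for any power of two $m$. With the best $m$, this is a rate of more than $0.9$ bits per test for $p\le1/2$. The case $m=2$ was studied earlier by Fischer, Klasner and Wegener \cite{FKW}.

For $p<1/4$ the \emph{split and overlap} algorithm of Allemann \cite{allemann} does better; see also the discussion in \cite{ST}. Allemann proved that it uses fewer than
\begin{equation}\label{alle}
 \log_2\binom nk+0.255k+\tfrac12\log_2k+5.5
\end{equation}
tests when $n/k\ge2$, and that $0.255$ can be replaced by $0.187$ when $n/k\ge38$. He conjectured that the algorithm is asymptotically optimal for $n/k\le4$, so that the constant $\frac12-\log_2\frac{32}{27}\approx0.255$ would be best possible. At $p=1/4$, both \eqref{old} and the conjectured optimum equal $7n/8+o(n)$.

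For $p\ge1/3$, Hu, Hwang and Wang \cite{HHW} conjectured that nothing beats individual testing. Riccio and Colbourn \cite{RC} proved this asymptotically for $p>1-\log_3 2\approx0.369$. So $p<1/3$ is the range in which one expects improvement to be possible.

Our results are as follows.
\begin{itemize}
\item In the zero-error model we improve \eqref{old} for every $p<1/3$. In particular $\lceil n/3\rceil+2k$ tests suffice, which is about $5n/6$ at $p=1/4$. (Theorem \ref{main})
\item We stay within $1/4$ of a test per defective of the counting bound for all $p\le1/2$, so Allemann's conjecture is false. The zero-error rate exceeds $0.96$ for all $p\le0.27$. (Corollary \ref{cor})
\item As a by-product, we improve the small-error rate of \cite{aldridge} for $0.181\le p\le0.245$. (Theorem \ref{small})
\end{itemize}
For $p\le1/38$, Allemann's constant $0.187$ is better than ours. We prove no new lower bounds.

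Our tests mix part of a positive pool with new items. That idea is not ours: Sobel \cite{sobel60} used it in the probabilistic model, and it underlies Allemann's algorithm. Our contribution is to let a chain of overlapping positive pools grow without any fixed limit, and never pay to break it up. A long chain must contain many defectives. Knowing $k$ therefore lets us guarantee that negative tests will dismantle the chain before we run out of new items.

\section{Definitions and main results}

We use the two measures of performance from \cite{aldridge}. An algorithm with $T$ tests has \emph{aspect ratio} $A=T/n$ and \emph{rate} $H(p)/A$.

\begin{definition}
An aspect ratio $A$ is \emph{zero-error achievable} if, in the combinatorial model, some algorithm is always correct and uses at most $An+o(n)$ tests. It is \emph{small-error achievable} if, in the probabilistic model, for each $\delta>0$ some algorithm with at most $(A+\delta)n$ tests has error probability tending to $0$.
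\end{definition}

\begin{theorem}\label{main}
Let $j\ge0$ be an integer, and let
\[ (m,\beta)=\big(3\cdot2^j,\;j+\tfrac73\big)\quad\text{or}\quad\big(4\cdot2^j,\;j+\tfrac{11}4\big). \]
If at most $k$ of $n$ items are defective, then Algorithm \ref{mainalg} finds them all using at most
\[ \frac{n-k}{m}+\beta k+4 \]
tests. For $m=3$, a total of $\lceil n/3\rceil+2k$ tests suffices. Hence the aspect ratio
\[ A_0(p)=\min\Big\{1,\ \min_{(m,\beta)}\Big(\frac qm+\beta p\Big)\Big\} \]
is zero-error achievable.
\end{theorem}

The first two pieces of this bound are
\[
A_0(p)=\begin{cases}\frac13+2p,&\frac16\le p\le\frac13,\\[2pt] \frac14+\frac52p,&\frac18\le p\le\frac16.\end{cases}
\]

\begin{corollary}\label{cor}
The aspect ratio $A_0$ has the following properties.
\begin{enumerate}
\item[a)] For every $p<1/3$ it is strictly smaller than the best aspect ratio given by \eqref{old}.
\item[b)] $A_0(p)<H(p)+p/4$ for all $p\le1/2$.
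\item[c)] The rate $H(p)/A_0(p)$ exceeds $0.96$ for all $p\le0.27$, and exceeds $0.95$ for all $p\le0.29$.
\end{enumerate}
\end{corollary}

Some restriction on $p$ is to be expected in c). If the conjecture of \cite{HHW} holds, the best rate at $p=1/3$ is $H(1/3)\approx0.918$.

Table \ref{tab} compares the bounds. At $p=0.2$ the gap to the counting bound is $0.078$ for \eqref{old}, $0.051$ for \eqref{alle}, and $0.011$ for Theorem \ref{main}.

\begin{table}
\caption{Zero-error aspect ratios, and the rate from Theorem \ref{main}}\label{tab}
\centering
\begin{tabular}{c|ccc|c|c}
$p$ & Aldridge & Allemann & $A_0(p)$ & $H(p)$ & Rate\\ \hline
0.30 & 0.9500 & 0.9578 & 0.9333 & 0.8813 & 0.944\\
0.25 & 0.8750 & 0.8750 & 0.8333 & 0.8113 & 0.974\\
0.20 & 0.8000 & 0.7729 & 0.7333 & 0.7219 & 0.984\\
0.15 & 0.6625 & 0.6481 & 0.6250 & 0.6098 & 0.976\\
0.10 & 0.5125 & 0.4945 & 0.4833 & 0.4690 & 0.970\\
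0.05 & 0.3094 & 0.2991 & 0.2958 & 0.2864 & 0.968
\end{tabular}
\end{table}

\begin{theorem}\label{small}
For $p<1/3$, the aspect ratio
\[ A=\frac{1+5p-3p^2}{3-2p} \]
is small-error achievable.
\end{theorem}

At $p=0.2$ this is a rate of $0.998$, compared with $0.992$ in \cite[Theorem 3]{aldridge}.

\section{Algorithm}

We first sketch the case $m=3$. Suppose the triple $\{a,b,c\}$ has tested positive. We test $\{a,x_1\}$, then $\{x_1,x_2\}$, then $\{x_2,x_3\}$, and so on, where each $x_i$ is a new item. If, say, $\{x_3,x_4\}$ is the first negative pool, then $x_3$ and $x_4$ are nondefective and $x_2$ is defective. This explains the two positive pools containing $x_2$, so we delete them and carry on extending the chain from $x_1$. Three tests have paid for one defective and two nondefectives, however long the chain was.

In general we work with \emph{blocks} of $t=2^j$ items in place of single items. A block is \emph{defective} if it contains a defective item. We keep a stack of positive pools, each of which is a set of blocks. An unclassified item is \emph{free} if it is in no pool on the stack, and a \emph{new block} is formed from any $t$ free items.

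To \emph{clear} a block is to classify all its items as nondefective. To \emph{split} a defective block is to find one defective item in it by binary splitting \cite{sobelgroll,hwang}, which takes $j$ tests. We classify that item only, and ignore whatever was learned about the others.

Each pool on the stack is labelled \emph{wide} or \emph{narrow}. The following procedure is called a \emph{round}.

\begin{algorithm}\label{round}
Fix $r\in\{3,4\}$ and start with an empty stack.
\begin{enumerate}
\item Test a pool of $r$ new blocks. If it is negative, clear them and stop. Otherwise put the pool on the stack, as a narrow pool if $r=3$ and a wide pool if $r=4$.
\item Let $\mathcal P$ be the top pool, and choose a block $X\in\mathcal P$ that is in no other pool on the stack. Let $\mathcal Q$ consist of $X$ together with two new blocks if $\mathcal P$ is wide, or one new block if $\mathcal P$ is narrow. Test $\mathcal Q$.
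\begin{enumerate}
\item \emph{Positive.} Put $\mathcal Q$ on the stack, with the same label as $\mathcal P$.
\item \emph{Negative, $\mathcal P$ wide.} Clear the three blocks of $\mathcal Q$. Delete $X$ from $\mathcal P$ and relabel $\mathcal P$ as narrow. We say that $\mathcal P$ has been \emph{reduced}.
\item \emph{Negative, $\mathcal P$ narrow and not at the bottom.} Clear the two blocks of $\mathcal Q$. Here $\mathcal P=\{X,Y\}$, so $Y$ is defective. Split $Y$, and remove $\mathcal P$ and the pool beneath it from the stack.
\item \emph{Negative, $\mathcal P$ narrow and at the bottom.} Clear the two blocks of $\mathcal Q$. Here $\mathcal P=\{X,Y,Z\}$. Test $Y$. Split $Y$ if this test is positive, and split $Z$ otherwise. Remove $\mathcal P$ from the stack.
\end{enumerate}
\item If the stack is empty, stop. Otherwise go to step 2.
\end{enumerate}
\end{algorithm}

Unclassified items that cease to be on the stack become free again. This includes the items of $Y$ when it tests negative in step 2d. Lemma \ref{shape} below justifies the assertions made in step 2.

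The main algorithm runs rounds for as long as the supply of free items is guaranteed.

\begin{algorithm}\label{mainalg}
Fix $t=2^j$ and $m\in\{3t,4t\}$. At any time, let $n'$ be the number of unclassified items, let $k'$ be $k$ minus the number of defectives found, and let $w=n'-k'$.
\begin{enumerate}
\item If $m=4t$: while $w\ge(5k'+7)t$, run a round with $r=4$.
\item While $w\ge(2k'+3)t$, run a round with $r=3$.
\item While $n'>0$, test a pool of $\min\{t,n'\}$ unclassified items. If it is negative, classify them as nondefective. Otherwise find and classify one defective by binary splitting, using at most $j$ further tests.
\end{enumerate}
\end{algorithm}

The conditions in steps 1 and 2 are checked only between rounds. Step 3 is essentially the algorithm of \cite{aldridge} with pools of size $t$.

\section{Worst-case analysis and zero-error rate}

We begin with the shape of the stack.

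\begin{lemma}\label{shape}
Whenever a round reaches step 2, the following hold.
\begin{enumerate}
\item[i)] Every pool on the stack contains a defective item and no classified item.
\item[ii)] Consecutive pools share exactly one block, and nonconsecutive pools are disjoint.
\item[iii)] The bottom pool has four blocks if wide and three if narrow. Every other pool has three blocks if wide and two if narrow.
\item[iv)] All wide pools lie below all narrow pools, and only the lowest narrow pool can be a reduced pool.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The statements hold after step 1. Suppose they hold before a pass through step 2. The top pool has at least two blocks and shares at most one, so $X$ exists. By iii), $\mathcal P$ has the stated form in cases c) and d).

In case a), the positive pool $\mathcal Q$ meets the stack only in $X$, which lies only in $\mathcal P$. It has the right size and the same label as $\mathcal P$.

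In case b), we delete from $\mathcal P$ a nondefective block that lies in no other pool. All pools beneath $\mathcal P$ are wide, so $\mathcal P$ becomes the only narrow pool.

In case c), $Y$ is the block that $\mathcal P$ shares with the pool beneath it. By ii) it lies in no third pool, so the pools left on the stack are untouched.

In case d), the stack becomes empty.
\end{IEEEproof}

The next lemma is where the bound on the number of defectives is used.

\begin{lemma}\label{cost}
Suppose a round starts with $n'$ unclassified items, of which at most $k'$ are defective. Suppose that $w=n'-k'$ satisfies $w\ge(2k'+3)t$ if $r=3$, or $w\ge(5k'+7)t$ if $r=4$. Then the round never lacks free items, and it terminates. If it uses $T$ tests, clears $N$ blocks and finds $D$ defectives, then
\begin{align}
 T&=\tfrac13N+\big(j+\tfrac73\big)D &&\text{if } r=3,\label{c3}\\
 T&\le\tfrac14N+\big(j+\tfrac{11}4\big)D &&\text{if } r=4.\label{c4}
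\end{align}
\end{lemma}

\begin{IEEEproof}
Step 1 is possible because $n'\ge w\ge rt$. If its test is negative, then $(T,N,D)=(1,r,0)$ and we are done. So assume it is positive.

Throughout the proof $n'$, $k'$ and $w$ keep their initial values. Let $T$, $N$ and $D$ be running totals, let $E$ be the number of reductions so far, and let $h$ be the number of pools on the stack. A pass through step 2 changes these as follows.
\[
\begin{array}{c|ccccc}
\text{case}&T&N&D&E&h\\ \hline
\text{a)}&1&0&0&0&1\\
\text{b)}&1&3&0&1&0\\
\text{c)}&1+j&2&1&0&-2\\
\text{d)}&2+j&2&1&0&-1
\end{array}
\]
After step 1 we have $T=h=1$ and $N=D=E=0$. Hence before and after every pass,
\begin{equation}\label{ident}
 T=(3+j)D+E+h,\qquad N=2D+3E.
\end{equation}

If $r=3$, no pool is ever wide, so $E=0$. Now let $r=4$. Each pool is reduced at most once. By Lemma \ref{shape} iv), the stack holds at most one reduced pool at a time, and that pool can leave only in a pass that finds a defective. So $E\le D+1$ always, and $E\le D$ when the stack is empty.

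By Lemma \ref{shape} i) and ii), each pool on the stack contains a defective item not yet found, and each item lies in at most two pools. Therefore
\begin{equation}\label{height}
 h\le2(k'-D).
\end{equation}

Suppose the stack holds $S$ distinct blocks at the start of a pass. Since $D\le k'$, the number of free items is
\[ n'-D-(N+S)t\ \ge\ w-(N+S)t. \]
If $r=3$, then $S=h+2$, so \eqref{ident} and \eqref{height} give
\[ N+S\le2D+2(k'-D)+2=2k'+2. \]
At least $t$ items are thus free, which is enough for one new block. If $r=4$, then $S\le2h+2$, so
\[ N+S\le(5D+3)+4(k'-D)+2\le5k'+5. \]
At least $2t$ items are thus free, which is enough for two new blocks.

Since $D$, $E$ and $h$ are bounded, so is $T$ by \eqref{ident}, and the round terminates. At that point $h=0$. For $r=3$ we have $T=(3+j)D$ and $N=2D$, which gives \eqref{c3}. For $r=4$,
\[ \tfrac14N+\big(j+\tfrac{11}4\big)D-T=\tfrac14(D-E)\ge0, \]
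which is \eqref{c4}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
By Lemma \ref{cost}, every round in Algorithm \ref{mainalg} can be completed. Each round classifies at least one item, and all classifications are correct. So the algorithm terminates with the right answer.

To count tests, define the following functions of the current values of $w$ and $k'$:
\begin{align*}
 L_1&=\frac wt+(j+1)k',\\
 L_3&=\frac w{3t}+\Big(j+\frac73\Big)k',\\
 L_4&=\frac w{4t}+\Big(j+\frac{11}4\Big)k'.
\end{align*}
Clearing a block lowers $w$ by $t$. Finding a defective lowers $k'$ by $1$ and leaves $w$ unchanged. So Lemma \ref{cost} says that a round with parameter $r$ uses no more tests than the amount by which it lowers $L_r$.

Suppose step 3 begins with $d\le k'$ defectives remaining. It makes at most $(n'-d)/t+1$ tests that clear a pool, and at most $(j+1)d$ other tests. Since $j+1\ge1/t$, the total is at most $L_1+1$.

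When step 2 ends we have $w<(2k'+3)t$, so
\[ L_1-L_3=\frac23\Big(\frac wt-2k'\Big)<2. \]
Steps 2 and 3 together therefore use at most $L_3+3$ tests, where $L_3$ is evaluated at the start of step 2. This proves the bound for $m=3t$.

If $m=4t$, then step 1 ends with $w<(5k'+7)t$, so
\[ L_3-L_4=\frac1{12}\Big(\frac wt-5k'\Big)<1. \]
The whole algorithm therefore uses at most $L_4+4$ tests, where $L_4$ is evaluated at the start. This proves the bound for $m=4t$.

Finally let $m=3$, so that $L_3=n'/3+2k'$. Add at most two dummy nondefective items to make $n$ a multiple of $3$. Each round classifies $3$ or $3D$ items, so $n'$ remains a multiple of $3$. Step 2 ends with $n'<3k'+3$, and hence with $n'\le3k'$. Step 3 is then individual testing, and uses $n'\le L_3$ tests. The total is at most $\lceil n/3\rceil+2k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
For $p<1/3$, the best $m$ in \eqref{old} is at least $2$. If it is $2$, our bound with $m=3$ is smaller by
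\[ \big(\tfrac12+\tfrac32p\big)-\big(\tfrac13+2p\big)=\tfrac16(1-3p)>0. \]
If it is at least $4$, our bound with the same $m$ is smaller by $p/4$. This proves a).

For b) and c), put $x=q/p$. We use
\begin{itemize}
\item individual testing for $1\le x\le2$;
\item $m=3$ for $2\le x\le5$;
\item $m=4\cdot2^j$ for $5\cdot2^j\le x\le7\cdot2^j$;
\item $m=3\cdot2^{j+1}$ for $7\cdot2^j\le x\le5\cdot2^{j+1}$.
\end{itemize}
The resulting aspect ratio $A\ge A_0$ is continuous and piecewise linear in $p$. It has $A/p=j+4$ at $x=5\cdot2^j$, and $A/p=j+9/2$ at $x=7\cdot2^j$. As $H$ is concave, it is enough to check each claimed inequality at the corners of $A$ and at the right-hand end of the stated range of $p$.

We have
\[ \frac{H(p)}p=\log_2x+(x+1)\log_2\Big(1+\frac1x\Big)>\log_2(\mathrm ex). \]
So $(A-H(p))/p$ is less than $4-\log_2(5\mathrm e)<0.2354$ at $x=5\cdot2^j$, and less than $9/2-\log_2(7\mathrm e)<0.24996$ at $x=7\cdot2^j$. It equals $\log_2(32/27)<0.246$ at $x=2$, and $0$ at $x=1$. This proves b).

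The same estimates show that at every corner with $x\ge20$ the rate exceeds
\[ \min\{1-0.2354/6,\ 1-0.25/6.5\}>0.96. \]
At $x=14,10,7,5$, direct evaluation gives rates above $0.963$, $0.966$, $0.966$, $0.975$ respectively. The rate is above $0.963$ at $p=0.27$ and above $0.951$ at $p=0.29$. This proves c).
\end{IEEEproof}

\section{Average-case analysis and small-error rate}

We now run Algorithm \ref{mainalg} with $m=3$ in the probabilistic model, taking $k=\lceil pn+n^{2/3}\rceil$. Blocks are single items, and we always draw the free items with the smallest labels. If a round starts with the triple $(a,b,c)$, we take $X=a$ whenever this triple is the top pool, and $Y=b$ in step 2d.

We make one change: if $b$ tests negative in step 2d, we classify it as nondefective and call the round \emph{lucky}. This happens only at the very end of a round, so Lemma \ref{cost} still guarantees enough free items whenever there are at most $k$ defectives. If the free items do run out, we stop and guess.

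\begin{IEEEproof}[Proof of Theorem \ref{small}]
All $o(n)$ estimates below hold with probability tending to $1$. Suppose that $\rho$ rounds are started. Let $U$ of them start with a triple whose statuses are $(0,0,0)$, and $V$ with statuses $(0,0,1)$, where $1$ means defective.

Between rounds, every item of a negative test has been classified, and every positive test contains an item classified as defective. So, given the outcomes so far, the unclassified items are still independently defective with probability $p$. Thus $U-q^3\rho$ and $V-pq^2\rho$ are sums of at most $n$ bounded martingale differences. By Chebyshev's inequality,
\begin{equation}\label{UV}
 U=q^3\rho+o(n),\qquad V=pq^2\rho+o(n).
\end{equation}

With probability tending to $1$ there are at most $k$ defectives, so every round is completed. A round stops at step 1 exactly when its triple is $(0,0,0)$. Otherwise its triple leaves the stack through step 2c if $a$ is defective, and through step 2d if not. So the round is lucky exactly when its triple is $(0,0,1)$. Suppose the rounds classify $C$ items in total, of which $D$ are defective. By \eqref{ident},
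\begin{equation}\label{CT}
 C=3U+3D+V,\qquad T=U+3D+(n-C),
\end{equation}
where $T$ now counts all tests, including the final individual ones.

A round returns items to the free set only as it ends. It returns at most two, and these are drawn first in the next round. So the items classified in rounds form an initial segment of the labels with at most two omissions. The strong law of large numbers then gives $D=pC+o(n)$.

The rounds stop when $n-C<3(k-D)+3$, and the right-hand side is $3p(n-C)+o(n)$. Since $p<1/3$, it follows that $C=n-o(n)$ and $D=pn+o(n)$. Now \eqref{UV} and \eqref{CT} give
\[ q^2(3-2p)\rho=(1-3p)n+o(n), \]
and therefore
\[ \frac Tn=\frac{q(1-3p)}{3-2p}+3p+o(1)=\frac{1+5p-3p^2}{3-2p}+o(1). \]
As in \cite{aldridge}, we stop and guess if more than $(A+\delta)n$ tests would be needed. The error probability tends to $0$.
\end{IEEEproof}

The small-error algorithm of \cite{aldridge} uses pools of size three when $q^3+q^4\le1<q^2+q^3$, a range that contains $0.181\le p\le0.245$. There its aspect ratio exceeds ours by
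\[ \frac{2+q-2q^3}{1+q+q^2}-\frac{3+q-3q^2}{1+2q}=\frac{p\,(q^2+q^3-1)}{(1+q+q^2)(1+2q)}>0. \]
It has long been known that mixing in new items can help on average \cite{sobel60}, and we do not claim that Theorem \ref{small} beats every procedure of that kind.

\end{document}
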